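# Score-Mismatched Diffusion Models Beyond the $L^2$ Mismatch: A Weak-Norm Bound and a Sharp $T^{1/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers are often run with scores that differ from those of the target, as in zero-shot conditional sampling. Liang, Ju, Liang and Shroff bounded the resulting KL error of the $T$-step DDPM sampler by the accumulated squared $L^2$ mismatch plus terms of order $1/T$. We show that part of this mismatch need not be charged in $L^2$. Split it in any way as $G+S$, where $S$ has size $M$ in $L^6$ and size $a$ in a negative Sobolev seminorm that vanishes on divergence-free fields. For every target with finite second moment, the early-stopped KL error is at most $(1+\eta)/2$ times the accumulated energy of $G$, plus
$$\tilde O_\eta\big(d^2/T^2+(d+M^2)(a+M^2/T)^2\big).$$
No smoothness of the target or of the mismatch is assumed. Thus both divergence-free and rapidly oscillating mismatches can be large and still cause little error. A matching lower bound shows that, in fixed dimension and up to logarithms, DDPM tolerates every divergence-free mismatch of size up to $T^{1/3}$, and that this exponent cannot be increased.

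## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) [1] generate data by reversing a noising process with the help of score functions. In many applications the available scores are not those of the target. For example, a zero-shot sampler such as DDNM [2] tries to sample a conditional distribution using unconditional scores. The resulting mismatch persists however well the network is trained.

Liang, Ju, Liang and Shroff [3, Theorem 1] gave a general guarantee for this setting. Let $\Delta_t$ be the mismatch at step $t$ and $\beta_t$ the step size. Their KL bound consists of the bias $\sum_t\beta_t\mathbb E|\Delta_t|^2$, up to a constant, and terms that decay as $\tilde O(1/T)$. It assumes an analytic target density, moment bounds on all derivatives of the log-densities, and moments of every order for $\Delta_t$.

Later work improved this picture in two ways. In discrete time, the discretization error was reduced to $\tilde O(d^2/T^2)$ for general targets [4, 5], but the entire $L^2$ mismatch is still charged. In continuous time and under regularity conditions, only the gradient component of the mismatch has to be charged [6].

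This leaves two questions. (i) A discrete step along a divergence-free field does not preserve the distribution. How much divergence-free mismatch can the actual sampler tolerate? (ii) Must even the gradient component be measured in $L^2$? We answer both.

### 1.1 Our Contributions

**A weak-norm bound for score-mismatched DDPM.** Theorem 1 allows any component of the mismatch to be removed from the bias, at a price governed by a negative Sobolev seminorm. Removing the divergence-free component gives the bias functional of [6] for the discrete sampler, within a factor $1+\eta$ and with a remainder $\tilde O(1/T^2)$. Removing oscillating components goes further: our bound can tend to zero while the bias functionals of [3–6] all diverge.

**A matching lower bound.** Theorem 2 shows that the new remainder is optimal up to logarithms in fixed dimension, over a range of parameters that includes divergence-free mismatches. It identifies $T^{1/3}$ as their critical size.

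**A smaller bias for zero-shot sampling.** Proposition 1 extracts an explicit divergence-free component from the DDNM mismatch, for an arbitrary prior.

### 1.2 Related Work

**Guarantees under $L^2$ score error.** First-order KL bounds for general targets appear in [8, 9], and second-order bounds in [4, 5]. Our matched-score term $\tilde O(d^2/T^2)$ has the order found in [4, 5] and is not new. Other samplers need fewer score evaluations [10–12], with guarantees again stated in terms of the full $L^2$ error. For noiseless zero-shot sampling, [7] bounds the path-space mismatch by a conditional mutual information.

**Beyond path-space bounds.** The closest work is that of Khelifa, Turner and Venkataramanan [6]. They prove the gradient-projection bound for the reverse SDE, and report experiments in which the residual error of trained networks is mostly divergence-free. They credit the invisibility of such fields to Horvat and Pfister and to Vuong et al., and a concurrent related bound to Dupuis et al. The paper [13] studies error accumulation in the reverse SDE under conditions such as a Poincaré inequality.

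**SDEs with irregular drift.** Bencheikh and Jourdain [14] obtain nearly first-order total variation rates for Euler schemes whose drift is bounded and has a suitably integrable divergence. Galeati and Ling [15] prove stability of SDEs in negative Sobolev norms of the drift. Our setting requires control through moments under the target, with polynomial dependence on the dimension and on the size of the mismatch.

**Techniques.** We use the flow-then-noise reference chain of [4, 5], the shifted chain rule [16], and Peyre's transport inequality [17]. Correctors are a classical device in homogenization [18]. The new ingredient is a uniformly bounded corrector, built from the noise of the reference chain, that works for arbitrary targets.

## 2 Problem Setup

Notation is collected in Appendix A.

### 2.1 Background

Let $\tilde Q_0$ be the target distribution on $\mathbb R^d$. Fix $\beta_t\in(0,1)$, and put $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Let $\tilde Q_t$, with density $\tilde q_t$, be the law of $\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}Z$. Here $X_0\sim\tilde Q_0$ and $Z\sim\mathcal N(0,I_d)$ are independent.

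The schedule enters our bounds through
$$\kappa_t=\frac{\beta_t}{1-\bar\alpha_t},\qquad \kappa=\max_{2\le t\le T}\kappa_t,\qquad \Lambda=1+\sum_{t=2}^T\kappa_t,\qquad \ell=\max_{2\le t\le T}\log\frac1{\kappa_t}.$$

### 2.2 Score-Mismatched DDPMs

We study the sampler of [3]. It draws $x_T\sim\mathcal N(0,I_d)$ and iterates
$$x_{t-1}=\frac{x_t+\beta_t\big(\nabla\log\tilde q_t(x_t)-\Delta_t(x_t)\big)}{\sqrt{\alpha_t}}+\sqrt{\frac{\beta_t}{\alpha_t}}\,z_t \tag{1}$$
with independent standard Gaussians $z_t$. Write $\widehat P_t$ for the law of $x_t$. The measurable field $\Delta_t$ is the total mismatch. It includes the estimation error, which [3] lists separately.

## 3 DDPM under General Score Mismatch

### 3.1 Technical Assumptions

**Assumption 1 (Finite second moment).** $\mathbb E|X_0|^2<\infty$.

**Assumption 2 (Step size).** $\kappa d\le c_0$, for a sufficiently small absolute constant $c_0>0$.

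**Definition 1 (Splitting).** A measurable decomposition $\Delta_t=G_t+S_t$, $2\le t\le T$, is a *splitting of size $(M,a)$* if for every such $t$,
$$\mathbb E_{\tilde Q_t}\big|\sqrt{1-\bar\alpha_t}\,S_t\big|^6\le M^6 \tag{2}$$
and
$$\big|\mathbb E_{\tilde Q_t}[S_t\cdot\nabla\varphi]\big|\le a\,\mathbb E_{\tilde Q_t}|\nabla^2\varphi|\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d). \tag{3}$$

Condition (3) bounds a Sobolev seminorm of order $-1$. It holds with $a=0$ exactly when $\operatorname{div}(\tilde q_tS_t)=0$ weakly, and we then call $S_t$ *divergence-free*. The field $G_t$ need not be a gradient. The choice $S_t=0$ is always available, so the definition places no restriction on $\Delta_t$.

### 3.2 Convergence Bound

**Theorem 1 (DDPM under score mismatch).** *Under Assumptions 1 and 2, for every splitting of size $(M,a)$ and every $\eta\in(0,1]$,*
$$\mathrm{KL}(\tilde Q_1\|\widehat P_1)\le(1+\eta)\big(\mathcal W_{\rm init}+\mathcal W_{\rm bias}\big)+C\eta^{-3}\big(\mathcal W_{\rm oracle}+\mathcal W_{\rm weak}\big),$$
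*where $C$ is an absolute constant and*
$$\begin{aligned}
\mathcal W_{\rm init}&=\mathrm{KL}(\tilde Q_T\|\mathcal N(0,I_d)),&
\mathcal W_{\rm bias}&=\tfrac12\sum_{t=2}^T\beta_t\,\mathbb E_{\tilde Q_t}|G_t|^2,\\
\mathcal W_{\rm oracle}&=\Lambda\kappa^2d^2,&
\mathcal W_{\rm weak}&=\Lambda\ell^4(d+M^2)(a+\kappa M^2)^2.
\end{aligned}$$

To read off rates, take the geometric schedule
$$(1-\bar\alpha_t)/\bar\alpha_t=T^{-2+4(t-1)/(T-1)}. \tag{4}$$
Then $\kappa_t=\kappa\asymp(\log T)/T$ and $\Lambda\asymp\ell\asymp\log T$. Convexity of KL gives $\mathcal W_{\rm init}\lesssim(d+\mathbb E|X_0|^2)/T^2$. Hence, for $T\ge Cd\log T$,
$$\mathrm{KL}(\tilde Q_1\|\widehat P_1)\le(1+\eta)\mathcal W_{\rm bias}+\frac C{\eta^3}\left[\frac{\mathbb E|X_0|^2+d^2\log^3T}{T^2}+(d+M^2)\Big(a+\frac{M^2\log T}T\Big)^2\log^5T\right]. \tag{5}$$

**Divergence-free mismatch.** Let $G_t$ be the $L^2(\tilde Q_t)$ projection of $\Delta_t$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$. Suppose that the remainder satisfies (2). Then $a=0$, and only the gradient component enters the bias. The remainder costs
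$$\tilde O\big((dM^4+M^6)/T^2\big),$$
even if it is discontinuous in space and changes arbitrarily between steps.

**Oscillating mismatch.** Suppose that $\Delta_t=\operatorname{div}A_t$ for a $C^1$ matrix field with $|A_t|\le a\le1$, and that $\Delta_t$ obeys the moment bound (2). Take $G_t=-A_t\nabla\log\tilde q_t$. The field $\sqrt{1-\bar\alpha_t}\,\nabla\log\tilde q_t$ is a conditional expectation of $-Z$. Integration by parts and Jensen's inequality therefore show that this splitting has size $(M+Ca\sqrt d,a)$, with $\mathcal W_{\rm bias}\le\Lambda da^2$. So (5) holds with its bias term deleted.

For instance, fix $d$, $M>0$ and the target, and consider the gradient field
$$\Delta_t(x)=\frac M{\sqrt{1-\bar\alpha_t}}\cos\Big(\frac{\omega x^1}{\sqrt{1-\bar\alpha_t}}\Big)e_1,\qquad\omega=T^\gamma,\quad0<\gamma\le1.$$
The bias functionals of [3] and [6] are both of order $M^2\log T$. Here $a=M/\omega$, so Theorem 1 gives KL error $\tilde O(T^{-2\gamma})$.

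Early stopping can be removed by a standard Fisher information argument, as in [9].

**Corollary 1 (No early stopping).** *Suppose that Assumption 1 holds and that $\tilde Q_0$ has finite Fisher information $I_0$. For any schedule and any $1\le t_0\le T$,*
$$\mathrm{KL}(\tilde Q_0\|\widehat P_0)\le\mathrm{KL}(\tilde Q_{t_0}\|\widehat P_{t_0})+\frac12\sum_{t\le t_0}\beta_t\mathbb E_{\tilde Q_t}|\Delta_t|^2+\frac{I_0}2\max_{t\le t_0}\frac{\beta_t}{\bar\alpha_t}.$$
*In particular, (5) also bounds $\mathrm{KL}(\tilde Q_0\|\widehat P_0)$ after adding $(I_0+\mathbb E_{\tilde Q_1}|\Delta_1|^2)/T^2$.*

The derivative assumption of [3] implies $I_0<\infty$ by lower semicontinuity, and (4) is an admissible schedule there.

For any other schedule admitted in [3], let $t_0$ be the first index with $\bar\alpha_{t_0}\le1/2$. Merge the first $t_0$ forward steps into one and apply Theorem 1. Even the choice $S_t=0$ then gives $\frac{1+\eta}2\sum_t\beta_t\mathbb E|\Delta_t|^2+\tilde O(1/T)$ for a fixed target. This is the guarantee of [3], without analyticity or higher-order assumptions.

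### 3.3 Lower Bound

The coefficient $1/2$ in $\mathcal W_{\rm bias}$ cannot be lowered. Take $\tilde Q_0=\mathcal N(z,I_d)$ and run (1) with the scores of $\mathcal N(0,I_d)$. With $S_t=0$ we have $\mathcal W_{\rm init}+\mathcal W_{\rm bias}\le\bar\alpha_1|z|^2/2$. The output is $\mathcal N(0,vI_d)$ with $v\le(1-\kappa)^{-1}$, so the KL error is at least $(1-\kappa)\bar\alpha_1|z|^2/2$.

The next result shows that the form of $\mathcal W_{\rm weak}$ is also necessary.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $\tilde Q_0=\mathcal N(0,I_d)$. Suppose that $\bar\alpha_1\ge2/3$, $\bar\alpha_T\le1/3$, and $\kappa/2\le\kappa_t\le\kappa\le c$ for all $t\ge2$. Let*
$$C\le M\le\kappa^{-1/2},\qquad0\le a\le\sqrt\kappa\,M.$$
*Then there is a smooth mismatch for which $G_t=0$, $S_t=\Delta_t$ is a splitting of size $(M,a)$ and*
$$\mathrm{KL}(\tilde Q_1\|\widehat P_1)\ge c\min\{1,\ \ell^{-2}M^2(a+\kappa M^2)^2\}.$$

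Fix $d\ge2$ and use schedule (4). By (5), every divergence-free mismatch of size $M=o(T^{1/3}/\log^{7/6}T)$ has vanishing KL error. By Theorem 2, some divergence-free mismatch of size $T^{1/3}$ has error bounded away from zero. This threshold is caused by discretization, since such fields produce no error in continuous time [6].

## 4 Zero-shot Conditional DDPM Samplers

Consider a noiseless linear observation of a sample from a prior $Q_0$, whose noised densities are $q_t$. After an orthogonal change of coordinates, write $x=(u,w)\in\mathbb R^p\times\mathbb R^{d-p}$, where the observation is $u_0=y$. The noised conditional target is the product of $\mathcal N(\sqrt{\bar\alpha_t}y,(1-\bar\alpha_t)I_p)$ and a density $r_t(w)$.

With exact unconditional scores, the mismatch of DDNM is [3]
$$\Delta_t=(0,\Delta_t^w),\qquad\Delta_t^w=\nabla\log r_t(w)-\nabla_w\log q_t(u,w).$$
Put $\bar u=(u-\sqrt{\bar\alpha_t}y)/\sqrt{1-\bar\alpha_t}$ and $L_t=\mathbb E_{\tilde Q_t}[\Delta_t^w\bar u^\top]$.

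**Proposition 1.** *If each $\Delta_t$ lies in $L^2(\tilde Q_t)$, there is a splitting with $a=0$, $M\lesssim\max_t\sqrt{1-\bar\alpha_t}\,|L_t|$ and*
$$\mathcal W_{\rm bias}\le\frac12\sum_{t=2}^T\beta_t\mathbb E_{\tilde Q_t}|\Delta_t|^2-\frac14\sum_{t=2}^T\beta_t|L_t|^2.$$

The first sum is the path-space quantity analyzed in [3, 7]. For a Gaussian prior with noised covariances $\Sigma_t$, one has $L_t=\sqrt{1-\bar\alpha_t}\,[\Sigma_t^{-1}]_{wu}$ and $M\lesssim\sqrt p$. The improvement is then strict whenever the observed and unobserved coordinates are correlated.

## 5 Proof Sketch of Theorem 1

The full proof is in Appendix B.

**Step 1: A reference chain.** We rescale so that a step adds noise of variance $h$. Following the probability flow for time $2h$ and then adding this noise reproduces the target marginals exactly.

**Step 2: A bounded corrector.** By (3), the field $S$ acts on test functions like a second-order operator $A:\nabla^2$ with $|A|\le a$. A discrete step along $S$ therefore acts, to second order, like $hB:\nabla^2$ with $B=A+\frac h2SS^\top$. Undoing this immediately would cost about $|B|^2$ at every step. We instead let the reference distribution carry the perturbation while later noise smooths it. This is done by reweighting the chain by $1+N_t$, where $N_t$ is a sum of clipped quadratic functions of the recent noise.

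**Step 3: The one-step defect.** Gaussian integration by parts shows that the reweighted marginals almost follow the perturbed dynamics. The interaction of $N_t$ with $S$ produces the factor $M^2$ in $\mathcal W_{\rm weak}$. Fading out old terms of $N_t$ produces the factor $d$.

**Step 4: Summation.** A small fraction of each step's noise converts the defect into KL. Since $|N_t|\le\eta/10$, the field $G$ can still be measured under the target marginals, with almost no loss in the constant.

## 6 Conclusion

We have shown that only part of the score mismatch of DDPM needs to be measured in $L^2$, and that divergence-free mismatch has critical size $T^{1/3}$. Some questions remain. We do not know the optimal dependence of $\mathcal W_{\rm weak}$ on $d$, and the lower bound covers only $a\le\sqrt\kappa M$. Also, because of the factor $\ell^4$, the bound for a fixed $a>0$ is a finite-$T$ guarantee and does not pass to the limit $T\to\infty$.

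# Appendix

## A List of Notations

The symbol $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. We write $\|\cdot\|_{\rm op}$ for the operator norm. The $L^p$ norms of these two quantities are $\|\cdot\|_p$ and $\|\cdot\|_{{\rm op},p}$.

We write $A:B=\sum_{ij}A_{ij}B_{ij}$ and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. The Laplacian is $\triangle$, and $x^i$ is the $i$-th coordinate of $x$. Further, $\gamma_v=\mathcal N(0,vI_d)$, $\nu(g)=\int g\,d\nu$, and $F_\#\nu$ is a pushforward.

The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve only absolute constants. The notation $\tilde O$ also hides logarithms.

## B Proof of Theorem 1 and Corollary 1

Assume that the right side of Theorem 1 is finite. Set
$$\vartheta=\eta/10,\qquad\lambda=c_1\vartheta/\ell^2,\qquad\theta=c_0/d,\qquad b=a+\kappa M^2,$$
where $c_1$ is a small absolute constant. We first treat the case $a\le\lambda$. The other case is reduced to it at the end of Step 4.

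### B.1 Step 1: Rescaling and the reference chain

Put $s_t=(1-\bar\alpha_t)/\bar\alpha_t$, $s_0=0$ and $h_t=s_t-s_{t-1}=\beta_t/\bar\alpha_t$. Then $h_t/s_t=\kappa_t$. Let $\mu_u$ be the law of $X_0+\sqrt uZ$, and let $f_u$ be its log-density.

Divide the state at step $t$ by $\sqrt{\bar\alpha_t}$. This preserves KL and turns $\tilde Q_t$ into $\mu_{s_t}$. Replace $G_t$ by $-\sqrt{\bar\alpha_t}\,G_t(\sqrt{\bar\alpha_t}\,\cdot)$, and do the same for $S_t$ and $\Delta_t$. The rescaled sampler laws $p_t$ satisfy
$$p_{t-1}=((F_t)_\#p_t)*\gamma_{h_t},\qquad F_t={\rm id}+h_t(\nabla f_{s_t}+G_t+S_t).$$
Now $\mathcal W_{\rm bias}=\frac12\sum_th_t\,\mu_{s_t}(|G_t|^2)$ and $\|S_t\|_{L^6(\mu_{s_t})}\le M/\sqrt{s_t}$. Condition (3) holds under $\mu_{s_t}$ with the same $a$.

By the Hahn–Banach theorem in $L^1(\mu_{s_t})$, there is a symmetric matrix field $A_t$ with $|A_t|\le a$ and
$$\mu_{s_t}(S_t\cdot\nabla\varphi)=\mu_{s_t}(A_t:\nabla^2\varphi). \tag{6}$$
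Multiplying by cutoffs extends (6) to bounded smooth $\varphi$ with $\nabla\varphi\in L^2(\mu_{s_t})$ and $\nabla^2\varphi\in L^1(\mu_{s_t})$.

Let $\Phi_t$ be the flow map of $dx_u/du=-\frac12\nabla f_u(x_u)$ from $u=s_t$ down to $u=s_t-2h_t$. It is smooth and globally defined, because $|\nabla f_u(x)|\le(3|x|+4\mathbb E|X_0|)/u$ [19]. By the heat equation, this flow transports $\mu_{s_t}$ to $\mu_u$.

Put $v_t=(1-\vartheta)h_t$. Take independent $U_T\sim\mu_{s_T}$, $\xi_t\sim\gamma_{v_t}$ and $\xi_t'\sim\gamma_{\vartheta h_t}$. For $t=T,\dots,2$ define
$$Y_t=\Phi_t(U_t),\qquad V_t=Y_t+\xi_t,\qquad U_{t-1}=V_t+\xi'_t.$$
Then $U_t\sim\mu_{s_t}$ for all $t$. Write
$$J_t=\nabla\Phi_t(U_t),\qquad\mathcal E_t=U_t+h_t\nabla f_{s_t}(U_t)-Y_t.$$

**Lemma 1 (Flow estimates).** *Under Assumptions 1 and 2:*

(a) $\sum_{t=2}^T\big(h_t^{-1}\mathbb E|\mathcal E_t|^2+\mathbb E\|J_t-I\|_{\rm op}^3\big)\lesssim\mathcal W_{\rm oracle}$.

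(b) *If $\sum_{l=t}^j\kappa_l\le5\theta$, then* $\|J_t\cdots J_j-I\|_{{\rm op},12}\lesssim d\sum_{l=t}^j\kappa_l$.

(c) $\|\nabla^2\Phi_t(U_t)\|_2\lesssim h_t(d/s_t)^{3/2}$.

*Proof.* See Appendix D.1.

### B.2 Step 2: Constructing a bounded corrector

**Lemma 2 (Clipping).** *For each symmetric matrix $B$ there is a smooth bounded field $\Psi_B$, jointly measurable in $(B,z)$ and with polynomially bounded derivatives, such that $\psi_B(z)=z\cdot\Psi_B(z)-\operatorname{div}\Psi_B(z)$ satisfies*
$$\sup|\psi_B|\lesssim\ell|B|,\qquad\|\psi_B(Z)\|_3\lesssim|B|,\qquad\mathbb E\psi_B(Z)=0.$$
*Moreover,* $\|BZ-\Psi_B(Z)\|_3\lesssim e^{-\ell}|B|$.

*Proof.* See Appendix D.2.

From now on, fields with index $t$ are evaluated at $U_t$. Define
$$\bar S_t=S_t\mathbf 1\{h_t|S_t|^2\le\lambda\},\qquad B_t=A_t+\tfrac12h_t\bar S_t\bar S_t^\top.$$
The sixth-moment bound gives
$$|B_t|\le2\lambda,\qquad\|B_t\|_3\le b,\qquad h_t\mathbb E|S_t-\bar S_t|^2\le\kappa_t^3M^6/\lambda^2. \tag{7}$$

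For $2\le t\le j\le T$, put
$$\tau_{j,t}=\sum_{i=t}^jv_i,\qquad Z_{j,t}=\tau_{j,t}^{-1/2}\sum_{i=t}^j\xi_i,\qquad\omega_{j,t}=\Big(1-\frac1\theta\log\frac{s_{j-1}}{s_{t-1}}\Big)_+.$$
The vector $Z_{j,t}$ is standard Gaussian and independent of $B_j$. The corrector is
$$N_t=\sum_{j=t}^T\frac{h_j\omega_{j,t}}{\tau_{j,t}}\,\psi_{B_j}(Z_{j,t}),\qquad N_{T+1}=0.$$

Only indices in the window $\mathcal J_t=\{t\le j\le T:s_{j-1}<e^\theta s_t\}$ contribute to $N_t$ or $N_{t+1}$. Since $\kappa\le\theta$, every $j\in\mathcal J_t$ satisfies $\log(s_j/s_{t-1})\le5\theta$. As $\tau_{j,t}=(1-\vartheta)(s_j-s_{t-1})$, we get
$$\sum_{l=t}^j\kappa_l\le\min\{5\theta,\ 2\tau_{j,t}/s_t\}. \tag{8}$$
Comparison with integrals gives, for $t'\in\{t,t+1\}$,
$$\sum_{j\in\mathcal J_t}\frac{h_j}{\tau_{j,t}}\lesssim\ell,\qquad\sum_{j\in\mathcal J_t,\ j\ge t'}\frac{h_j}{\sqrt{\tau_{j,t'}}}\lesssim\sqrt{\theta s_t}. \tag{9}$$
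For $c_1$ small enough, Lemma 2, (7) and (9) imply
$$\mathbb EN_t=0,\qquad|N_t|\le\vartheta,\qquad\|N_t\|_3\lesssim\ell b. \tag{10}$$

We may therefore define probability measures by
$$\begin{aligned}
\rho_t(g)&=\mathbb E[(1+N_{t+1})g(U_t)],\\
\pi_t(g)&=\mathbb E[(1+N_{t+1})g(V_t+h_t\bar S_t)],\\
\nu_t(g)&=\mathbb E[(1+N_t)g(V_t)].
\end{aligned}$$
Note that $\xi_t$ is independent of $(N_{t+1},U_t)$, and that $\xi'_t$ is independent of $(N_t,V_t)$. Hence
$$\rho_T=\mu_{s_T},\qquad\pi_t=((\Phi_t+h_t\bar S_t)_\#\rho_t)*\gamma_{v_t},\qquad\rho_{t-1}=\nu_t*\gamma_{\vartheta h_t}. \tag{11}$$

### B.3 Step 3: Bounding the one-step defect

We use two known inequalities. Short proofs are recalled in Appendix D.3.

**Lemma 3 ([16, 17]).**

(a) *Let $\rho,\rho',p$ be probability measures, let $F$ be measurable, and let $(X,Y)$ be any coupling of $\rho$ and $\rho'$. Then*
$$\mathrm{KL}(\rho'*\gamma_v\|(F_\#p)*\gamma_v)\le\mathrm{KL}(\rho\|p)+\frac{\mathbb E|Y-F(X)|^2}{2v}.$$

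(b) *Let $\pi,\nu$ have densities and finite second moments. Suppose that $|\pi(g)-\nu(g)|\le K\|\nabla g\|_{L^2(\nu)}$ for all bounded smooth $g$ with bounded derivatives. Then $W_2(\pi,\nu)\le2K$.*

The main estimate is the following.

**Lemma 4.** *For $2\le t\le T$,*
$$h_t^{-1}W_2^2(\pi_t,\nu_t)\lesssim\kappa_t(d+\ell^2M^2)b^2+\kappa_t^3M^6/\lambda^2+\mathbb E\|J_t-I\|_{\rm op}^3.$$

*Proof.* Drop the index $t$ from $h,s,v,S,\bar S,A,J,Y,\Phi$. Fix a test function $g$ with $\|\nabla g(V_t)\|_2=1$. By Lemma 3(b) and (10), it suffices to bound $h^{-1}|\pi_t(g)-\nu_t(g)|^2$ by the right side.

Set $\bar g=g*\gamma_v$ and $\Gamma=(|\nabla g|^2*\gamma_v)^{1/2}$, so that $\|\Gamma(Y)\|_2=1$. Jensen's and Bessel's inequalities give
$$|\nabla\bar g|\le\Gamma,\qquad|\nabla^2\bar g|\le\Gamma/\sqrt v.$$

For $|w|\le\sqrt v$, expand the density of $\mathcal N(w,vI)$ relative to $\gamma_v$ in Hermite polynomials. The remainder after degree $k$ has mean zero and $L^2$ norm at most $C(|w|/\sqrt v)^{k+1}$. The Gaussian Poincaré inequality gives $\operatorname{Var}g(y+\xi_t)\le v\Gamma(y)^2$. Taking $k=0$ and $k=2$ yields
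$$\begin{aligned}
|\bar g(y+w)-\bar g(y)|&\lesssim|w|\,\Gamma(y),\\
\big|\bar g(y+w)-\bar g(y)-w\cdot\nabla\bar g(y)-\tfrac12w^\top\nabla^2\bar g(y)w\big|&\lesssim|w|^3\,\Gamma(y)/v.
\end{aligned} \tag{12}$$
These bounds apply to $w=h\bar S$.

Let $D=\bar g(Y+h\bar S)-\bar g(Y)$, and evaluate derivatives of $\bar g$ at $Y$. Then $\pi_t(g)-\nu_t(g)=\sum_{i=1}^4\mathcal T_i$, where
$$\begin{aligned}
\mathcal T_1&=\mathbb E[N_{t+1}D],\\
\mathcal T_2&=\mathbb E\big[D-h\bar S\cdot\nabla\bar g-\tfrac12h^2\bar S^\top\nabla^2\bar g\,\bar S\big],\\
\mathcal T_3&=h\,\mathbb E[\bar S\cdot\nabla\bar g-A:\nabla^2\bar g],\\
\mathcal T_4&=h\,\mathbb E[B_t:\nabla^2\bar g]+\mathbb E[(N_{t+1}-N_t)g(V_t)].
\end{aligned}$$

**The terms $\mathcal T_1$ and $\mathcal T_2$.** By (10), (12) and Hölder's inequality,
$$\mathcal T_1^2/h\lesssim h\|N_{t+1}\|_3^2\|S\|_6^2\lesssim\kappa_t\ell^2b^2M^2,\qquad\mathcal T_2^2/h\lesssim h^3\|S\|_6^6\le\kappa_t^3M^6.$$

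**The term $\mathcal T_3$.** Lemma 1 allows us to apply (6) to $\varphi=\bar g\circ\Phi$. This gives
$$\mathcal T_3=h\,\mathbb E\big[(\bar S-JS)\cdot\nabla\bar g+(JAJ^\top-A):\nabla^2\bar g+(A:\nabla^2\Phi)\cdot\nabla\bar g\big].$$
By Lemma 1(b,c) and $\kappa_td\le1$, the last two terms contribute at most
$$Cha\Big(\frac{d\kappa_t}{\sqrt h}+h(d/s)^{3/2}\Big)\lesssim ha\sqrt{d/s}.$$
Young's inequality gives
$$h\,\mathbb E|(J-I)S|^2\le\mathbb E\|J-I\|_{\rm op}^3+h^3\mathbb E|S|^6.$$
Combining these estimates with (7), we obtain
$$\mathcal T_3^2/h\lesssim\kappa_tda^2+\kappa_t^3M^6/\lambda^2+\mathbb E\|J-I\|_{\rm op}^3.$$

**The term $\mathcal T_4$.** It remains to prove that
$$|\mathcal T_4|\lesssim hb\sqrt{d/s}. \tag{13}$$

Fix $j\in\mathcal J_t$. Condition on all the independent variables of the chain other than $\xi_t,\dots,\xi_j$. This fixes $B_j$. The Jacobian of $V_t$ with respect to $\xi_i$ is $P_i=J_t\cdots J_{i-1}$, with $P_t=I$. Lemma 1(b) and (8) give the unconditional bounds
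$$\|P_i-I\|_{{\rm op},6}\lesssim d\tau_{j,t}/s,\qquad\|P_i\|_{{\rm op},6}\lesssim1\qquad(t\le i\le j). \tag{14}$$

For deterministic vectors $c=(c_t,\dots,c_j)$ and $e=(e_t,\dots,e_j)$, put
$$W_c=\sum_i\frac{c_i\xi_i}{v_i},\qquad P_c=\sum_ic_iP_i,\qquad\langle c,e\rangle=\sum_i\frac{c_ie_i}{v_i}.$$
Let $\Psi$ be a smooth vector-valued function of $(\xi_t,\dots,\xi_j)$ with polynomially bounded derivatives. Gaussian integration by parts gives
$$\mathbb E\Big[\Big(W_c\cdot\Psi-\sum_ic_i\operatorname{div}_{\xi_i}\Psi\Big)g(V_t)\Big]=\mathbb E[P_c\Psi\cdot\nabla g(V_t)]. \tag{15}$$

Define the symmetric bilinear form $\mathcal Q(c,e)=W_c^\top B_jW_e-\langle c,e\rangle\operatorname{tr}B_j$. Take $\Psi=B_jW_e$ in (15) and use Hölder's inequality with exponents $6,3,2$. This gives
$$|\mathbb E[\mathcal Q(c,e)g(V_t)]|\lesssim b\sqrt{\langle e,e\rangle}\,\|P_c\|_{{\rm op},6}. \tag{16}$$

Now write $\tau=\tau_{j,t}$ and choose $c_i=v_i/\tau$. If $j>t$, also write $\tau'=\tau_{j,t+1}$, and let $c'_t=0$ and $c'_i=v_i/\tau'$ for $i>t$. Then
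$$\mathcal Q(c,c)=\frac{Z_{j,t}^\top B_jZ_{j,t}-\operatorname{tr}B_j}{\tau},$$
and the same formula holds for $c'$, $Z_{j,t+1}$ and $\tau'$.

We first remove the clipping. Apply (15) with $\Psi=B_jZ_{j,t}-\Psi_{B_j}(Z_{j,t})$. By Lemma 2 and (14),
$$\big|\mathbb E\big[\big(\mathcal Q(c,c)-\tau^{-1}\psi_{B_j}(Z_{j,t})\big)g(V_t)\big]\big|\lesssim be^{-\ell}/\sqrt\tau.$$
The same argument applies to $c'$. By (9), replacing all clipped terms of $N_t$ and $N_{t+1}$ by their unclipped versions changes $\mathcal T_4$ by at most
$$Cbe^{-\ell}\sqrt s\le Cb\kappa_t\sqrt s=Cbh/\sqrt s.$$

After this replacement, the term $j=t$ of $\mathbb E[N_tg(V_t)]$ equals $h\,\mathbb E[B_t:\nabla^2\bar g]$. It cancels the first term of $\mathcal T_4$. What remains is
$$\sum_{j\in\mathcal J_t,\ j>t}h_j\,\mathbb E\Big[\Big(\omega_{j,t+1}\mathcal Q(c'-c,c'+c)+(\omega_{j,t+1}-\omega_{j,t})\mathcal Q(c,c)\Big)g(V_t)\Big], \tag{17}$$
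where $\mathcal Q$, $c$ and $c'$ depend on $j$.

Direct computation gives
$$\sum_i(c_i'-c_i)=0,\qquad\sum_i|c_i'-c_i|=\frac{2v}\tau,\qquad\langle c'+c,c'+c\rangle=\frac1{\tau'}+\frac3\tau\le\frac4{\tau'}.$$
The first identity shows that $P_{c'-c}=\sum_i(c_i'-c_i)(P_i-I)$. The second identity and (14) then give $\|P_{c'-c}\|_{{\rm op},6}\lesssim d\kappa_t$. Also,
$$|\omega_{j,t+1}-\omega_{j,t}|\le\theta^{-1}\log(s_t/s_{t-1})\lesssim d\kappa_t.$$
By (16), each expectation in (17) is therefore at most $Cbd\kappa_t/\sqrt{\tau'}$ in absolute value. By (9), the sum is at most
$$Cbd\kappa_t\sqrt{\theta s}\lesssim hb\sqrt{d/s}.$$
This proves (13), and hence the lemma. ∎

### B.4 Step 4: Summing up and removing the corrector

Apply Lemma 3(a) twice, using (11). The first application uses $F=F_t$ and variance $v_t$. The second uses $F={\rm id}$, variance $\vartheta h_t$, and an optimal coupling of $\pi_t$ and $\nu_t$. Since $\rho_t\le(1+\vartheta)\mu_{s_t}$, we obtain
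$$\mathrm{KL}(\rho_{t-1}\|p_{t-1})\le\mathrm{KL}(\rho_t\|p_t)+\frac{1+\vartheta}{2v_t}\mathbb E\big|h_tG_t+h_t(S_t-\bar S_t)+\mathcal E_t\big|^2+\frac{W_2^2(\pi_t,\nu_t)}{2\vartheta h_t}.$$

Separate $G_t$ using $|x+y|^2\le(1+\vartheta)|x|^2+(1+\vartheta^{-1})|y|^2$, and sum over $t$. By (7), Lemma 1(a), Lemma 4 and $\kappa^2M^6\le M^2b^2$,
$$\mathrm{KL}(\rho_1\|p_1)\le\mathcal W_{\rm init}+\frac{(1+\vartheta)^2}{1-\vartheta}\mathcal W_{\rm bias}+C\vartheta^{-3}(\mathcal W_{\rm oracle}+\mathcal W_{\rm weak}). \tag{18}$$

We have $\rho_1=(1+r)\mu_{s_1}$ with $r(U_1)=\mathbb E[N_2\mid U_1]$. By (10), $|r|\le\vartheta$ and $\mu_{s_1}(r^2)\lesssim\ell^2b^2$.

Let $k=(1-\vartheta)^{-1}$ and $\mathsf d(x,y)=x\log(x/y)-x+y$. Put $y_*=1+kr/(k-1)$, which is nonnegative. Minimizing over $y>0$ gives
$$k\,\mathsf d(1+r,y)-\mathsf d(1,y)\ge k\,\mathsf d(1+r,1)-(k-1)\,\mathsf d(y_*,1)\ge-\frac{k^2r^2}{k-1},$$
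where we used $0\le\mathsf d(x,1)\le(x-1)^2$. Integrate against $\mu_{s_1}$ with $y=dp_1/d\mu_{s_1}$:
$$\mathrm{KL}(\mu_{s_1}\|p_1)\le\frac{\mathrm{KL}(\rho_1\|p_1)}{1-\vartheta}+\frac{C\ell^2b^2}\vartheta.$$
Together with (18), this proves the theorem for $a\le\lambda$, with leading factor $(1+\vartheta)^2/(1-\vartheta)^2$.

If $a>\lambda$, apply the case just proved to the splitting $\Delta_t=\Delta_t+0$, which has size $(0,0)$. Then use $|\Delta_t|^2\le(1+\vartheta)|G_t|^2+(1+\vartheta^{-1})|S_t|^2$ and
$$\sum_th_t\mathbb E|S_t|^2\le\Lambda M^2\le\Lambda M^2a^2/\lambda^2\lesssim\vartheta^{-2}\mathcal W_{\rm weak}.$$
Finally, $(1+\vartheta)^3/(1-\vartheta)^2\le1+\eta$. This completes the proof of Theorem 1. ∎

### B.5 Proof of Corollary 1

Use the coordinates of Step 1. Let $I(u)$ be the Fisher information of $\mu_u$. It is nonincreasing, and $I(0)=I_0$.

Let $X\sim\mu_{s_{t-1}}$ and $X'=X+\sqrt{h_t}Z$. Tweedie's formula gives $\mathbb E[X|X']=X'+h_t\nabla f_{s_t}(X')$, with mean squared error $dh_t-h_t^2I(s_t)$. Writing $\operatorname{Ent}$ for differential entropy, we find
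$$\mathbb E\,\mathrm{KL}\big({\rm Law}(X|X')\,\|\,\mathcal N(F_t(X'),h_tI_d)\big)=\operatorname{Ent}(X')-\operatorname{Ent}(X)-\tfrac12h_tI(s_t)+\tfrac12h_t\mathbb E|\Delta_t(X')|^2.$$
By de Bruijn's identity, the entropy difference is $\frac12\int_{s_{t-1}}^{s_t}I(u)\,du\le\frac12h_tI(s_{t-1})$. Apply the KL chain rule over $t\le t_0$. The sum of $h_t(I(s_{t-1})-I(s_t))$ is at most $I_0\max_{t\le t_0}h_t$. Undoing the rescaling gives the claim. ∎

## C Proof of Theorem 2

The construction uses one step to create a small ripple in the density, and the next step to turn that ripple into a drift. Notation introduced here is local to this appendix. The mismatch involves only two coordinates, so by data processing we may take $d=2$.

Put $\sigma_t^2=\beta_t/\alpha_t$. The sampler is
$$x_{t-1}=\sqrt{\alpha_t}\,x_t-\frac{\beta_t}{\sqrt{\alpha_t}}\Delta_t(x_t)+\sigma_tz_t.$$

### C.1 Step 1: Constructing the mismatch

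Let $n=\lceil C_1\log(1/\kappa)\rceil\asymp\ell$, with $C_1$ large. There are $\asymp1/\kappa$ steps with $\bar\alpha_t\in[1/3,2/3]$, and $\beta_t\asymp\kappa$ on these steps. Group them into $\asymp1/(n\kappa)$ consecutive cycles of $n+2$ steps. Set $\Delta_t=0$ except on the last two steps of each cycle.

For a small constant $c_2$, put
$$m=c_2M,\qquad a'=c_2a,\qquad k=\kappa^{-1/2},\qquad\varepsilon=m/k,\qquad\Theta=m(\varepsilon^2+a').$$
Then $a'\le\varepsilon\le c_2$. If $\Theta>n$, shrink $m$ and $a'$ by a common factor until $\Theta=n$. In either case $m$ exceeds any prescribed constant, provided that $M$ is large and $\kappa$ is small. It suffices to prove a lower bound of order $\Theta^2/n^2$.

Let $t$ and $t-1$ be the last two steps of a cycle. Put $k'=k/\sqrt{\alpha_t}$ and $R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Define
$$\begin{aligned}
A(x)&=\varepsilon(\cos kx^1-\cos kx^2)R+a'\cos(k(x^1+x^2))I_2,\\
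A'(x)&=(m/k')\sin(k'(x^1+x^2))R.
\end{aligned}$$
Set $-\Delta_t=F:=\operatorname{div}A-Ax$ and $-\Delta_{t-1}=F':=\operatorname{div}A'-A'x$.

Under the standard Gaussian law, $\mathbb E[F\cdot\nabla\varphi]=-\mathbb E[A:\nabla^2\varphi]$, and likewise for $F'$. The antisymmetric parts contribute nothing. Also $|F|+|F'|\lesssim m+\varepsilon|x|$. The mismatch therefore has size $(Cm,\sqrt2a')$, and hence size $(M,a)$.

### C.2 Step 2: Computing the drift in one cycle

Let $X$ be the state at the start of the cycle. Let $x$ and $x'$ be the inputs of its two active steps. Given $X$, the vector $x$ is Gaussian, with mean of norm at most $|X|$ and covariance $vI_2$, where $v\asymp n\kappa\le1$. For $C_1$ large and $j\in\mathbb Z^2$ with $0<|j|\le5$, it follows that
$$|\mathbb E[e^{ikj\cdot x}\mid X]|\le\kappa^2,\qquad|\mathbb E[xe^{ikj\cdot x}\mid X]|\lesssim\kappa(1+|X|). \tag{19}$$
In particular,
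$$|\mathbb E[F(x)\mid X]|\lesssim\varepsilon^2(1+|X|). \tag{20}$$

Write $x'=y+\sigma_tz_t$, where $y=\sqrt{\alpha_t}x+\beta_tF(x)/\sqrt{\alpha_t}$. Put $\theta=k(x^1+x^2)$ and $\varrho=k^2\sigma_t^2\asymp1$. Then $k'(y^1+y^2)=\theta+w$, where $w=w_0+w_1$ and
$$w_0=\varrho\big[\varepsilon(\sin kx^1+\sin kx^2)-2a'\sin\theta\big],\qquad|w_1|\lesssim\sqrt\kappa\,\varepsilon|x|.$$
With $e=(1,-1)$, integration over $z_t$ gives
$$\mathbb E[F'(x')\mid x]=\exp(-k'^2\sigma_t^2)\Big[(1-\sigma_t^2)\,m\cos(\theta+w)\,e-\frac m{k'}\sin(\theta+w)\,Ry\Big]. \tag{21}$$

Expand $\cos(\theta+w_0)=\cos\theta-w_0\sin\theta-\frac12w_0^2\cos\theta+O(\varepsilon^3)$. By (19), the nonconstant Fourier modes contribute $O(\kappa^2)$. The constant mode of $\sin kx^1\sin kx^2\cos\theta$ is $-1/4$. Thus, for $c_2$ small,
$$\mathbb E[\cos(\theta+w_0)\mid X]=\varrho a'+\tfrac14\varrho^2\varepsilon^2+O(\varepsilon^3)\asymp a'+\varepsilon^2.$$

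Replacing $w$ by $w_0$ in the first term of (21) costs $O(\varepsilon^2|x|)$. Given $X$, the second term has mean $O(1+|X|)$. Its mean is also $O(\varepsilon^2(1+|X|^2))$, by (19) and
$$|\sin(\theta+w)\,y-\sqrt{\alpha_t}\sin\theta\;x|\lesssim|w||x|+\kappa|F(x)|.$$
Consequently,
$$\mathbb E[F'(x')\mid X]=\Theta_X\,e+O\big(\min\{1+|X|,\ \varepsilon^2(1+|X|^2)\}\big),\qquad c\Theta\le\Theta_X\le C\Theta. \tag{22}$$

### C.3 Step 3: Accumulating the drift

The state at the end of the cycle is $X^+=\gamma X+\zeta+D$, with the following properties:

- The constant $\gamma\in(0,1)$ satisfies $1-\gamma^2\asymp n\kappa$.
- The vector $\zeta$ is centered and independent of $X$, with $\mathbb E|\zeta|^2\lesssim n\kappa$.
- The vector $D$ is a combination of $F(x)$ and $F'(x')$ with deterministic positive coefficients of order $\kappa$.

By (20), (22) and $\Theta\le n$, we have $|\mathbb E[D\mid X]|\lesssim\kappa(n+|X|)$. Also $\mathbb E|D|^2\lesssim\kappa(1+\mathbb E|X|^2)$. Since $n$ is large, Young's inequality gives
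$$\mathbb E|X^+|^2\le(1-cn\kappa)\,\mathbb E|X|^2+Cn\kappa.$$
A step without mismatch cannot raise the second moment above the larger of its current value and $4$. The second moment is therefore bounded by an absolute constant at the start of every cycle and at the output.

Now (20) and (22) give
$$e\cdot\mathbb ED\ge c\kappa\Theta-C\kappa\varepsilon^2\gtrsim\kappa\Theta,$$
because $\Theta\ge m\varepsilon^2$ and $m$ is large. The initial mean is zero. Each $\mathbb ED$ enters the output mean with a deterministic coefficient of at least $1/\sqrt3$. Summing over the cycles, the function $\varphi(x)=e\cdot x$ satisfies $\widehat P_1(\varphi)\gtrsim\Theta/n$, while $\tilde Q_1(\varphi)=0$.

KL dominates the squared Hellinger distance. By Cauchy–Schwarz,
$$\mathrm{KL}(\tilde Q_1\|\widehat P_1)\ge\frac{(\widehat P_1(\varphi)-\tilde Q_1(\varphi))^2}{2\widehat P_1(\varphi^2)+2\tilde Q_1(\varphi^2)}\gtrsim\frac{\Theta^2}{n^2}.\qquad∎$$

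## D Auxiliary Lemmas and Proofs in Section 3

### D.1 Proof of Lemma 1

The use of derivatives of the Fisher information follows [4, 8, 9].

Write $X_u=X_0+\sqrt uZ$, $H_u=\nabla^2f_u$ and $R_u=\mathbb E[|Z|^2\mid X_u]$. Functions with index $u$ are evaluated at $X_u$. Then $uH_u=\operatorname{Cov}(Z|X_u)-I$, and $-u^{3/2}\nabla^3f_u$ is the third central moment of $Z$ given $X_u$. Hence
$$u\|H_u\|_{\rm op}\le1+R_u,\qquad u|H_u|\le\sqrt d+R_u,\qquad u^{3/2}|\nabla^3f_u|\le8\,\mathbb E[|Z|^3\mid X_u]. \tag{23}$$
Higher derivatives are likewise scaled conditional cumulants of $Z$. They have all moments, locally uniformly in $u>0$. This justifies the differentiations and integrations by parts below.

**Identities.** Let $I_1(u)=\mathbb E|\nabla f_u|^2\le d/u$ and $I_2(u)=\mathbb E|H_u|^2$. Consider the operator $\mathcal P=\partial_u-\frac12\triangle-\nabla f_u\cdot\nabla$. The heat equation gives
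$$\tfrac d{du}\mathbb E\varphi_u=\mathbb E\mathcal P\varphi_u,\qquad\mathcal P\nabla f_u=0,\qquad\mathcal PH_u=H_u^2.$$
Therefore $I_1'=-I_2$ and $I_2'=2\mathbb E\operatorname{tr}H_u^3-\mathbb E|\nabla^3f_u|^2$.

Let $\mathcal L=\triangle+\nabla f_u\cdot\nabla$. The integrated Bochner identity reads $\mathbb E(\mathcal L\varphi)^2=\mathbb E|\nabla^2\varphi|^2-\mathbb E[\nabla\varphi^\top H_u\nabla\varphi]$. Applying it to each $\partial_if_u$ gives
$$\mathbb E|\mathcal L\nabla f_u|^2=-I_2'(u)+\mathbb E\operatorname{tr}H_u^3. \tag{24}$$

**Integrated bounds.** Put $\mathcal D(u)=d\cdot uI_2(u)+1/u$ and $u_0=s_1/2$. Note that $\log(s_T/u_0)\lesssim\Lambda$. Integrating $uI_2=-uI_1'$ by parts gives
$$\int_{u_0}^{s_T}\mathcal D(u)\,du\lesssim d^2\Lambda. \tag{25}$$

We also have
$$u^2\,\mathbb E\big[\|H_u\|_{\rm op}|H_u|^2e^{(1+R_u)/(8d)}\big]\lesssim\mathcal D(u). \tag{26}$$
Indeed, by (23) the event $R_u\le8d$ contributes at most $Cd\cdot uI_2(u)$. Its complement contributes at most
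$$\frac Cu\,\mathbb E\big[e^{3R_u/16}\mathbf 1\{R_u>8d\}\big]\le\frac Cu\,e^{-d/2}\,\mathbb Ee^{|Z|^2/4}\le\frac Cu.$$

Finally, let $\mathcal I_t=[s_t-2h_t,s_t]\subset[u_0,s_T]$. For indices $t$ with $u\in\mathcal I_t$, the disjoint intervals $(s_{t-1},s_t]$ lie in $[(1-\kappa)u,u/(1-2\kappa)]$. Thus
$$\sum_th_t^2\,\mathbf 1\{u\in\mathcal I_t\}\lesssim\kappa^2u^2. \tag{27}$$

**Part (a).** Let $x_u\sim\mu_u$ be the flow started from $U_t$. Along it, $\frac d{du}\nabla f_u(x_u)=\frac12\mathcal L\nabla f_u(x_u)$. Moreover,
$$\mathcal E_t=\tfrac12\int_{\mathcal I_t}\big(\nabla f_{s_t}(x_{s_t})-\nabla f_u(x_u)\big)\,du.$$
Cauchy–Schwarz gives $\mathbb E|\mathcal E_t|^2\le h_t^3\int_{\mathcal I_t}\mathbb E|\mathcal L\nabla f_u|^2du$. By (23)–(27) and one more integration by parts,
$$\sum_t\frac{\mathbb E|\mathcal E_t|^2}{h_t}\lesssim\kappa^2\int_{u_0}^{s_T}u^2\big(-I_2'+\mathbb E\operatorname{tr}H_u^3\big)\,du\lesssim\kappa^2\Big(u_0^2I_2(u_0)+\int_{u_0}^{s_T}\mathcal D\Big)\lesssim\kappa^2d^2\Lambda.$$

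Let $K_t=\frac12\int_{\mathcal I_t}\|H_u(x_u)\|_{\rm op}du$. Grönwall's inequality gives $\|J_t-I\|_{\rm op}\le e^{K_t}-1\le K_te^{K_t}$. The variable $K_t$ is the average of $h_t\|H_u(x_u)\|_{\rm op}$ over $\mathcal I_t$, and $h_t/u\le2\kappa_t$ there. For $c_0\le1/48$, Jensen's inequality and (26) give
$$\mathbb E\|J_t-I\|_{\rm op}^3\lesssim h_t^2\int_{\mathcal I_t}u^{-2}\mathcal D(u)\,du.$$
Summing with (25) and (27) completes part (a).

**Part (b).** Let $K=\sum_{l=t}^jK_l$. Then $\|J_t\cdots J_j-I\|_{\rm op}\le e^K-1$. Put $w=2\sum_{l=t}^j\kappa_l\le10c_0/d$.

By (23), $K$ is at most $w$ times a deterministic weighted average of random variables, each distributed as $1+R_u$ for some $u$. Two applications of Jensen's inequality give, for $c_0$ small,
$$\|e^K-1\|_{12}\le\big\|e^{w(1+|Z|^2)}-1\big\|_{12}\lesssim wd. \tag{28}$$

**Part (c).** Differentiating the flow equation twice and applying Grönwall's inequality gives
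$$|\nabla^2\Phi_t(U_t)|\le\tfrac12e^{3K_t}\int_{\mathcal I_t}|\nabla^3f_u(x_u)|\,du.$$
By (28), $\|e^{3K_t}\|_4\lesssim1$. By (23), the integral has $L^4$ norm at most $Ch_t(d/s_t)^{3/2}$. Hölder's inequality finishes the proof. ∎

### D.2 Proof of Lemma 2

Set $\Psi_0=0$. By homogeneity we may otherwise assume $|B|=1$. Put
$$Q(z)=z^\top Bz-\operatorname{tr}B,\qquad Y(z)=\sqrt{1+Q(z)^2}+|Bz|^2,\qquad L=48\ell.$$
Diagonalizing $B$ gives $\mathbb Ee^{\pm Q(Z)/4}\le e^{1/8}$ and $\mathbb Ee^{|BZ|^2/4}\le e^{1/2}$. Hence $\mathbb Ee^{Y(Z)/8}\lesssim1$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\Psi_B(z)=\chi(Y/L)Bz$. Then
$$\psi_B=\chi(Y/L)\,Q-L^{-1}\chi'(Y/L)\,\nabla Y\cdot Bz.$$
We have $|\nabla Y\cdot Bz|\le2|Bz|^2+2|z^\top B^3z|\le4Y$. Thus $|\psi_B|\lesssim1+\min\{Y,L\}$, which gives the first two bounds. The mean vanishes by Gaussian integration by parts. Finally,
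$$\mathbb E|BZ-\Psi_B(Z)|^3\le\mathbb E[Y^{3/2}\mathbf 1\{Y>L\}]\lesssim e^{-L/16}=e^{-3\ell}.\qquad∎$$

### D.3 Proof of Lemma 3

(a) Let $X'\sim p$, and let $\xi\sim\gamma_v$ be independent of everything else. Apply the KL chain rule to the laws of $(X,Y+\xi)$ and $(X',F(X')+\xi)$. By convexity, the conditional term is at most $\mathbb E|Y-F(X)|^2/(2v)$. Then discard the first coordinate.

(b) By mollification, the hypothesis extends to bounded Lipschitz $g$. For such $g$, the Hopf–Lax evolution $g_r(x)=\inf_y\{g(y)+|x-y|^2/(2r)\}$ satisfies $\partial_rg_r=-\frac12|\nabla g_r|^2$ almost everywhere. Put $\pi_r=(1-r^2)\pi+r^2\nu$ and $n_r=\|\nabla g_r\|_{L^2(\nu)}$. For almost every $r\in(0,1)$,
$$\tfrac d{dr}\pi_r(g_r)\le2rKn_r-\tfrac12r^2n_r^2\le2K^2.$$
So $\nu(g_1)-\pi(g)\le2K^2$. Kantorovich duality gives $W_2^2(\pi,\nu)\le4K^2$. ∎

## E Proof of Proposition 1

Let $\sigma=\sqrt{1-\bar\alpha_t}$ and define
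$$S_t=\frac\sigma2\begin{pmatrix}0&L_t^\top\\-L_t&0\end{pmatrix}\nabla\log\tilde q_t=\frac12\big(\sigma L_t^\top\nabla\log r_t(w),\ L_t\bar u\big).$$
The matrix is constant and antisymmetric, so $\operatorname{div}(\tilde q_tS_t)=0$.

The vector $\bar u$ is standard Gaussian, and $\sigma\nabla\log r_t(w)$ is a conditional expectation of a standard Gaussian vector. Jensen's inequality therefore gives $\|S_t\|_6\lesssim|L_t|$ and $\mathbb E|S_t|^2\le\frac12|L_t|^2$. The definition of $L_t$ gives $\mathbb E[\Delta_t\cdot S_t]=\frac12|L_t|^2$. Hence $G_t=\Delta_t-S_t$ satisfies
$$\mathbb E|G_t|^2\le\mathbb E|\Delta_t|^2-\tfrac12|L_t|^2.$$
Multiplying by $\beta_t/2$ and summing over $t$ proves the claim. ∎
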